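\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\risk}{\mathfrak{M}}
\newcommand{\Rs}{R_{\mathrm{stat}}}
\newcommand{\Rp}{R_{\mathrm{priv}}}
\newcommand{\eps}{\varepsilon}

\title{Minimax Error Bounds for Private Convex Optimization\\ under Unconditional Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In differentially private learning, the price of privacy depends on the geometry of the parameters and of the gradients, and it has been worked out for a few geometries, one at a time. We determine it, up to logarithmic factors, whenever both sets are convex and invariant under sign changes. The minimax excess risk of $(\eps,\delta)$-private stochastic convex optimization from $n$ samples is
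\[
\max_{k,B}\ \beta(k,B)\,\min\Big\{1,\ \sqrt{B/n}+B\sqrt{k}/(\eps n)\Big\},
\]
where $\beta(k,B)$ measures how strongly one parameter vector can correlate with $B$ gradients on disjoint blocks of $k$ coordinates. No relation between $n$ and the dimension is assumed. The formula contains the known rates for $\ell_p$ norms and for sparse gradients. It also gives the rates for every pair of $\ell_p$ and $\ell_q$ balls, every pair of symmetric norms, mixed norms and sparse-group norms. The upper bound comes from a procedure that solves an entropy-regularized problem, soft-thresholds a noisy square root of the solution, and repeats on what is left.
\end{abstract}

\section{Introduction}
Stochastic convex optimization is a basic model of learning, and its differentially private version has been studied for more than a decade \cite{cms,bst}. When parameters and gradients lie in Euclidean balls of $\R^d$, the optimal excess risk is $1/\sqrt n+\sqrt{d\log(1/\delta)}/(\eps n)$ \cite{bst,bftt}. This bound is vacuous in high dimension. It is therefore important to know which other geometries permit private learning, and at what rate.

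This paper treats all geometries in which the parameter set and the gradient set are unconditional, that is, invariant under changing the signs of coordinates. The two sets need not be dual to each other or invariant under permutations. The class includes weighted $\ell_p$, Orlicz, Lorentz and top-$k$ norms, group norms with or without overlap, and their sums and maxima. It is a classical setting for minimax theory. Without privacy, Donoho, Liu and MacGibbon \cite{dlm} study it for Gaussian estimation, and Levy and Duchi \cite{ld} for stochastic optimization. In both works the general characterization assumes quadratic convexity.

Several works study private optimization outside the Euclidean case. Talwar et al.\ \cite{ttz} bound the empirical risk through Gaussian widths. Asi et al.\ \cite{afkt} and Bassily et al.\ \cite{bgn} find the rates for $\ell_p$ norms with $1\le p\le2$, and \cite{bgn} also covers $p>2$ in low dimension. Ghazi et al.\ \cite{ggkkm} find the rate for sparse gradients on a Euclidean ball. For a general norm, Gopi et al.\ \cite{gllst} prove the bound
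\begin{equation}\label{eq:old}
O\Big(\sqrt{\Theta}\,\Big(\frac1{\sqrt n}+\frac{\sqrt{d\log(1/\delta)}}{\eps n}\Big)\Big),
\end{equation}
where $\Theta$ is the range of a $1$-strongly convex regularizer. Later work lowers the query cost of this approach \cite{gst}. Closing the gap between \eqref{eq:old} and the lower bounds is posed as an open direction in \cite{gllst} already for $\ell_p$ with $p\ge 2$; see also \cite{nsb}. In contrast to these results, we give one formula that is both an upper and a lower bound for every unconditional pair. It shows that \eqref{eq:old} can be loose by polynomial factors.

The paper makes two contributions. First, we introduce the block profile $\beta(k,B)$ of a geometry and show that it controls a decomposition of every parameter vector. Second, we use this decomposition to prove that the block profile determines the minimax risk up to factors logarithmic in $n$, $d$ and $1/\delta$. The result is statistical: the procedure solves $O(\log n)$ convex programs, but we do not claim that they can be solved in polynomial time for every geometry.

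\section{Preliminary}
\paragraph{Notation.}
We write $[d]=\{1,\dots,d\}$ and $s_+=\max\{s,0\}$. Absolute values, square roots, squares and inequalities of vectors act coordinatewise. For $E\subseteq[d]$, the vector $x_E$ agrees with $x$ on $E$ and vanishes elsewhere. The unit ball of $\ell_p^d$ is $\mathbb B_p$. The symbols $\lesssim$ and $\asymp$ hide universal constants. Throughout, $n\ge2$, $0<\eps<1$, $0<\delta<1$, and
\[
L=\lceil\log_2(2nd)\rceil\ge2,\qquad \Lambda=\log(2/\delta).
\]
An \emph{unconditional body} is a compact convex subset of $\R^d$ with nonempty interior that is invariant under sign changes. Such a body is \emph{solid}: if it contains $x$ and $|y|\le|x|$, then it contains $y$.

\paragraph{Private convex optimization model.}
Fix two unconditional bodies, a parameter set $\cX$ and a gradient set $\cG$, and put $\|v\|=\max_{g\in\cG}\langle g,v\rangle$. A \emph{loss} is a convex function $f:\cX\to\R$ with $|f(x)-f(y)|\le\|x-y\|$, taken up to an additive constant. A dataset $S$ consists of $n$ losses, and two datasets are neighbors if they differ in one entry. A randomized algorithm $A$ with values in $\cX$ is $(\eps,\delta)$-private if
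\[
\Pr(A(S)\in O)\le e^{\eps}\Pr(A(S')\in O)+\delta
\]
for all neighbors $S,S'$ and measurable sets $O$. For a distribution $P$ on losses let $F(x)=\E_{f\sim P}f(x)$. The minimax excess risk is
\begin{equation}
\risk=\inf_{A\ (\eps,\delta)\text{-private}}\ \sup_P\ \Big(\E_{S\sim P^n}F(A(S))-\min_{\cX}F\Big).
\end{equation}
We call $(\cX,\cG)$ a \emph{dual pair} if $\cX$ is the unit ball of $\|\cdot\|$. The usual $\ell_p$ setting is the dual pair $(\mathbb B_p,\mathbb B_q)$ with $1/p+1/q=1$.

\section{Block profile and its decomposition}
Let $k,B\ge1$ be integers with $kB\le d$. A \emph{$(k,B)$-system of height $c$} consists of a point $x\in\cX$, disjoint sets $E_1,\dots,E_B\subseteq[d]$ of size $k$, and vectors $g_1,\dots,g_B\in\cG$ such that
\[
|x_i\,g_{b,i}|\ge c\qquad\text{for all } b\in[B],\ i\in E_b .
\]
The \emph{block profile} $\beta(k,B)$ is $k$ times the largest height of a $(k,B)$-system. For $m>0$ define
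\begin{equation}\label{eq:R}
R(n,m)=\max_{kB\le d}\ \beta(k,B)\,\min\Big\{1,\ \sqrt{\frac Bn}+\frac{B\sqrt k}{m}\Big\}.
\end{equation}
The first lemma helps to compute the profile. Let $a_j$ be the largest average of $j$ entries of $|x|$ over $x\in\cX$, and let $b_j$ be the same quantity for $\cG$.

\begin{lemma}[Bounds]\label{lem:bounds}
\textup{(a)} $\beta(k,B)\le k\,a_{kB}\,b_k$, with equality if $\cX$ and $\cG$ are invariant under permutations.

\textup{(b)} For a dual pair, $\beta(d,1)=1$ and $\beta(k,B)\le\max\frac1B\sum_{b}\|x_{E_b}\|$, where the maximum is over $x\in\cX$ and disjoint sets $E_1,\dots,E_B$.
\end{lemma}

For the rest of this section we fix $m>0$ and normalize the geometry.

\begin{assumption}\label{ass:norm}
$\max_{g\in\cG}|g_i|=1$ for every $i\in[d]$, and $R(n,m)=1$.
\end{assumption}

\begin{remark}
This loses no generality. Multiplying $x_i$ and dividing $g_i$ by the same number changes neither $\beta$ nor $\risk$, and dilating $\cX$ multiplies both by the same factor. Under Assumption \ref{ass:norm} the standard basis vectors lie in $\cG$. The term $k=B=1$ of \eqref{eq:R} then gives $\|x\|_\infty\le\sqrt n$ on $\cX$, so every loss varies by at most $2d\sqrt n$ on $\cX$.
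\end{remark}

We represent each coordinate by copies at several scales. Let $\cA=\{\pm2^j:0\le j<L\}$ and $\Omega=[d]\times\cA$. For $\omega\in\R^\Omega$ put
\[
(M\omega)_i=\sum_{a\in\cA}a\,\omega_{i,a},\qquad (\bar M\omega)_i=\sum_{a\in\cA}|a|\,\omega_{i,a}.
\]
In the variable $\omega$, a gradient $g$ has entries $ag_i$. Large scales thus represent a vector with little mass $\|\omega\|_1$, at the price of large gradients. For $\theta>0$ and $\omega\ge0$ we measure this price by the convex function
\[
\Phi_\theta(\omega)=\max_{g\in\cG}\sum_{i,a}\omega_{i,a}H_\theta(ag_i),\qquad H_\theta(s)=\min\{|s|,\,s^2/\theta\}.
\]
Outside a small set of coordinates, the mass and the price can be made small together.

\begin{lemma}[Decomposition]\label{lem:dec}
Under Assumption \ref{ass:norm}, for every $v\in\cX$ and $\theta>0$ there are $J\subseteq[d]$ and $\omega\in\R_+^\Omega$ with
\[
|J|\le \frac{L^2m^2}{\theta},\qquad M\omega=v_{J^c},\qquad \bar M\omega=|v_{J^c}|,\qquad\|\omega\|_1\le2L^2,\qquad\Phi_\theta(\omega)\le24L^2 .
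\]
If $\theta\ge n$, one can take $J=\emptyset$.
\end{lemma}

In general, halving $\theta$ may double $\Phi_\theta$. If no small set of coordinates carries much mass, a change of representation replaces this factor by an additive term.

\begin{lemma}[Halving]\label{lem:half}
Under Assumption \ref{ass:norm}, let $\theta>0$ and $\rho\in\R_+^\Omega$ with $\bar M\rho\in\cX$. Suppose that $\sum_{i\in J}\sum_a\rho_{i,a}\le L^2$ whenever $|J|\le2L^2m^2/\theta$. Then there is $\nu\in\R_+^\Omega$ with
\[
M\nu=M\rho,\qquad\bar M\nu\le\bar M\rho,\qquad\|\nu\|_1\le4L^2,\qquad\Phi_{\theta/2}(\nu)\le\Phi_\theta(\rho)+25L^2 .
\]
\end{lemma}

The last lemma splits each entry $ag_i$ into a part clipped at $\theta$ and a soft-thresholded part. Define a seminorm and a divergence by
\[
N_\theta(u)=\max_{g\in\cG}\sum_{i,a}|u_{i,a}|\min\{|ag_i|,\theta\},\qquad
D(\omega,\nu)=\sum_{i,a}\frac{(\omega_{i,a}-\nu_{i,a})^2}{\omega_{i,a}+\nu_{i,a}},
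\]
where $\omega,\nu\ge0$ and $0/0=0$. Note that $D(\omega,\nu)\ge\|\sqrt\omega-\sqrt\nu\|_2^2$.

\begin{lemma}[Clipping]\label{lem:clip}
If $\omega,\nu\in\R_+^\Omega$ satisfy $\Phi_\theta(\omega)\le\Gamma$ and $\Phi_\theta(\nu)\le\Gamma$, then
\[
\|M(\omega-\nu)\|\le N_\theta(\omega-\nu)+2\Gamma,\qquad N_\theta(\omega-\nu)^2\le2\theta\Gamma\,D(\omega,\nu).
\]
\end{lemma}

\section{Convergence rates for unconditional norms}
Our main result is Theorem \ref{thm:main}. It combines a lower bound, in which each block system yields a hard problem, with an algorithm whose error is controlled by these systems alone.

\begin{theorem}\label{thm:lower}
If $\delta\le1/n$, then $\risk\ge R(n,\eps n)/54$.
\end{theorem}

The proof uses known tools: the fingerprinting method \cite{buv,dssuv}, its block-diagonal form \cite{ggkkm}, padding with empty records \cite{bst}, and absolute-value losses that confine the problem to a box \cite{afkt}.

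We now describe the algorithm. Set
\begin{gather*}
T=\lceil\log_2n\rceil,\qquad n'=\lfloor n/T\rfloor,\qquad \Gamma=25L^3,\qquad m_0=\frac{\eps n}{1280\,L^{7/2}\sqrt\Lambda},\\
\theta_t=\frac n{2^{t-1}},\qquad \sigma_t=\frac{4\sqrt{\theta_t\Gamma\Lambda}}{\eps n'},\qquad s_t=2\sqrt L\,\sigma_t .
\end{gather*}
Rescale the problem so that Assumption \ref{ass:norm} holds with $m=m_0$. Take disjoint batches $S_1,\dots,S_T$ of $n'$ losses, let $\psi(\omega)=\sum_{i,a}\omega_{i,a}\log\omega_{i,a}$, and start from $x_1=0$. Phase $t=1,\dots,T$ has three steps.
\begin{enumerate}
\item Form the compact convex set
\begin{equation}\label{eq:U}
U_t=\big\{\omega\in\R_+^\Omega:\ |x_t|+\bar M\omega\in\cX,\ \ \|\omega\|_1\le4L^2,\ \ \Phi_{\theta_t}(\omega)\le25\,t\,L^2\big\},
\end{equation}
and replace each loss $f$ by $\tilde f(\omega)=\min_{\nu\in U_t}\{f(x_t+M\nu)+N_{\theta_t}(\omega-\nu)\}$.
\item Compute $\omega_t=\argmin_{\omega\in U_t}\big\{\frac1{n'}\sum_{f\in S_t}\tilde f(\omega)+\psi(\omega)\big\}$.
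\item Draw a standard Gaussian vector $\xi_t\in\R^\Omega$ and put
\[
\hat\omega_t=\big(\sqrt{\omega_t}+\sigma_t\xi_t-s_t\big)_+^2 .
\]
Let $x_{t+1}=x_t+M\hat\omega_t$ if this point lies in $\cX$, and $x_{t+1}=0$ otherwise.
\end{enumerate}
The output is $x_{T+1}$, returned in the original scale.

\begin{theorem}\label{thm:upper}
This algorithm is $(\eps,\delta)$-private. For every $P$, its expected excess risk is at most $500\,L^4R(n,m_0)$.
\end{theorem}

\begin{remark}
Perturbing regularized minimizers in phases goes back to \cite{cms,fkt,afkt}. Entropic weights on copies at several scales are familiar from online learning \cite{kve}. Here the entropy makes $\sqrt{\omega_t}$ stable in $\ell_2$ even when the gradients have large Euclidean norm. The algorithm never estimates all of $\omega_t$. It commits only to the part that stands out from the noise. The remainder has little mass on any small set of coordinates, so Lemma \ref{lem:half} passes it to the next phase, which needs less noise.
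\end{remark}

Since $R(n,m_0)\le(\eps n/m_0)R(n,\eps n)$, the two theorems give the characterization.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, for all unconditional bodies $\cX,\cG\subset\R^d$, all $n\ge2$, $0<\eps<1$ and $0<\delta\le1/n$,
\[
\frac1{54}\,R(n,\eps n)\ \le\ \risk\ \le\ C\log^{15/2}(2nd)\sqrt{\log(2/\delta)}\ R(n,\eps n).
\]
\end{theorem}

\begin{remark}
A block system involves a single point $x\in\cX$. Up to logarithmic factors, private optimization over $\cX$ is therefore no harder than over the hardest box contained in $\cX$. This is a counterpart of the hardest rectangular subproblem of \cite{dlm}, and it needs no quadratic convexity.
\end{remark}

\begin{remark}
The upper bound, multiplied by $2$, also holds when the domain is any nonempty closed convex subset $\mathcal K\subseteq\cX$. Extend each loss by $\bar f(x)=\min_{v\in\mathcal K}\{f(v)+2\|x-v\|\}$, run the algorithm on the losses $\bar f/2$, and return a point $\Pi x\in\mathcal K$ nearest in $\|\cdot\|$ to its output $x$. This works because $\bar f=f$ on $\mathcal K$ and $\bar f(x)\ge f(\Pi x)$.
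\end{remark}

We now evaluate the rate in seven cases. Cases (1)--(4) are invariant under permutations, and cases (5)--(7) in general are not. Put $m=\eps n$ and assume $m\ge1$. Then $R:=R(n,m)\asymp\Rs+\Rp$, where $\Rs$ keeps only the term $\sqrt{B/n}$ of the sum in \eqref{eq:R} and $\Rp$ keeps only the term $B\sqrt k/m$. The calculations are in the supplement.

\paragraph{(1). Symmetric norms:}
If both bodies are invariant under permutations, then
\[
R=\max_{kB\le d}\ k\,a_{kB}\,b_k\,\min\big\{1,\ \sqrt{B/n}+B\sqrt k/m\big\}.
\]
The rate thus depends only on the norms of indicator vectors.

\paragraph{(2). $\bm{\cX=\mathbb B_p,\ \cG=\mathbb B_q}$:}
For any $p,q\in[1,\infty]$ put $\kappa=1-1/p-1/q$. Then $\beta(k,B)=k^\kappa B^{-1/p}$ and
\[
\Rp\asymp\begin{cases}
d^{3/2-1/p-1/q}/m, & q\ge2,\ d\le m^2,\\
d^{1-1/p}/m, & q\le2,\ d\le m,\\
m^{-1/p}(d/m)^{(2-1/p-2/q)_+}, & q\le2,\ m\le d\le m^2,\\
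\max\{m^{-1/p},\,m^{2\kappa},\,d^{\kappa}\}, & d\ge m^2 .
\end{cases}
\]
Whenever $1/p+1/q>1$, this stays polynomially small in $m$ however large $d$ is, while \eqref{eq:old} grows at least like $\sqrt d$.

\paragraph{(3). Dual $\bm{\ell_p}$ pairs:}
For $p\le2$ we get $R\asymp\min\{1,1/\sqrt n+\sqrt d/m\}$, in agreement with \cite{bftt,afkt,bgn}. For $p\ge2$,
\[
R\asymp\min\Big\{n^{-1/p},\frac{d^{1/2-1/p}}{\sqrt n}\Big\}+\min\Big\{1,\ \frac{d^{1-1/p}}m,\ \Big(\frac d{m^2}\Big)^{1/p}\Big\}.
\]
This closes the gap in \cite{bgn,gllst} up to logarithmic factors. For example, with $p=4$ and $d=m^{3/2}$ the bound \eqref{eq:old} is vacuous, whereas $R\asymp m^{-1/8}$.

\paragraph{(4). Sparse gradients:}
For $\cX=\mathbb B_2$ and $\cG=\mathbb B_2\cap\sqrt s\,\mathbb B_1$ with $s\in[d]$, we get $\Rs=1/\sqrt n$ and $\Rp\asymp\min\{1,\sqrt d/m,s^{1/4}/\sqrt m\}$. This agrees with \cite{ggkkm}.

\paragraph{(5). Mixed norms:}
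Split $[d]$ into $d_1$ groups $(1),\dots,(d_1)$ of size $d_2$, and take the dual pair of $\|x\|=(\sum_j\|x_{(j)}\|_r^p)^{1/p}$. Let $u=\max\{p,r\}$ and $v=\min\{p,r\}$. Let $d_0=d_1$ if $p\ge r$, and $d_0=d_2$ otherwise. Then
\[
R\asymp\max_{B\le d}\ \eta(B)\min\Big\{1,\sqrt{\frac Bn}+\frac{\sqrt{Bd}}m\Big\},\qquad \eta(B)=B^{-1/u}\min\Big\{1,\Big(\frac{d_0}B\Big)^{1/v-1/u}\Big\}.
\]
For $p,r\le2$, which includes the group LASSO norm, this is the Euclidean rate. For $(p,r)=(\infty,2)$ it is $\min\{1,\sqrt{d_1/n}+\sqrt{d_1d}/m\}$.

\paragraph{(6). Sparse-group norms:}
With the same groups, take the dual pair of $\|x\|=\|x\|_1+\lambda\sum_j\|x_{(j)}\|_\alpha$, where $\lambda\ge1$ and $2\le\alpha<\infty$. Let $\alpha^*=\alpha/(\alpha-1)$ and $h=\min\{d_2,\lambda^{\alpha^*}\}$. Using the description of the dual ball in \cite{zhang}, we obtain
\[
\Rs\asymp\min\Big\{n^{-1/\alpha},\frac{h^{1/2-1/\alpha}}{\sqrt n}\Big\},\qquad
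\Rp\asymp\min\Big\{1,\ \frac{\sqrt d}m+\min\Big\{\frac{\sqrt{d_1}\,h^{1-1/\alpha}}m,\Big(\frac{d_1h}{m^2}\Big)^{1/\alpha}\Big\}\Big\}.
\]
The $\ell_1$ term therefore caps the effective group size at $\lambda^{\alpha^*}$.

\paragraph{(7). Unequal gradient scales:}
For $\cX=\mathbb B_2$ and $\cG=\prod_i[-\gamma_i,\gamma_i]$ with $\gamma_1\ge\dots\ge\gamma_d>0$,
\[
R=\max_{j\le d}\ j\Big(\sum_{i\le j}\gamma_i^{-2}\Big)^{-1/2}\min\Big\{1,\frac1{\sqrt n}+\frac{\sqrt j}m\Big\}.
\]

\section{Conclusion}
We have characterized the minimax risk of private stochastic convex optimization for every pair of unconditional bodies, up to logarithmic factors. The only obstruction is a family of independent estimation problems on disjoint blocks of coordinates. When such families are weak, every parameter vector has a representation that can be learned by repeated soft-thresholding. We have not determined the exact logarithmic factors or the running time, and the argument does not cover norms that are not unconditional in the given coordinates, such as Schatten norms.

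\newpage
\section*{Supplement}

\begin{proof}[Proof of Lemma \ref{lem:bounds}]
(a) For a system of height $c$, the Cauchy--Schwarz inequality gives
\[
\sqrt c\le\frac1{kB}\sum_b\sum_{i\in E_b}\sqrt{|x_i|\,|g_{b,i}|}\le\sqrt{a_{kB}\,b_k}.
\]
Suppose that the bodies are invariant under permutations. By solidity and averaging over permutations, $\cX$ contains $a_j\mathbf 1_E$ and $\cG$ contains $b_j\mathbf 1_E$ for every set $E$ of size $j$. These vectors form a system of height $a_{kB}b_k$.

(b) For each $b$ we have $ck\le\sum_{i\in E_b}|x_ig_{b,i}|\le\|x_{E_b}\|$. This proves the upper bound, and also $\beta(d,1)\le1$. The converse is Lozanovskii's factorization \cite{loz}. Let $x$ maximize $\sum_i\log x_i$ over the positive vectors in $\cX$, and put $g_i=1/(dx_i)$. Optimality gives $\langle g,y\rangle\le1$ for all $y\in\cX$. Hence $g\in\cG$, and we have a $(d,1)$-system of height $1/d$.
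\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dec}]
\emph{Step 1: maximal families.}
Consider the pairs $(c,k)$ such that $c\in\{2^j/d:0\le j<L\}$, $k\in\{1,2,4,\dots\}$, $k\le d$ and $ck>1$. There are at most $L^2$ of them. For such a pair, call a set $E$ of size $k$ \emph{admissible} if some $g\in\cG$ has $|v_ig_i|\ge c$ for all $i\in E$. Choose a maximal family of disjoint admissible sets. Let $B_{c,k}$ be its cardinality and $J_{c,k}$ its union, and put $Q_{c,k}=(ck)^2B_{c,k}$.

If $B=B_{c,k}\ge1$, then $\beta(k,B)\ge ck>1$. Since $R(n,m)=1$, the minimum in \eqref{eq:R} is then less than $1$, and so $ck(\sqrt{B/n}+B\sqrt k/m)\le1$. As $|J_{c,k}|=kB_{c,k}$, it follows that
\begin{equation}\label{eq:Q}
Q_{c,k}\le n,\qquad Q_{c,k}\,|J_{c,k}|\le m^2 .
\end{equation}
Let $J$ be the union of the sets $J_{c,k}$ with $Q_{c,k}>\theta$. By \eqref{eq:Q}, $|J|\le L^2m^2/\theta$, and $J$ is empty if $\theta\ge n$. Define the weights
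\[
w_i=\max\Big(\{1/d\}\cup\{1/|J_{c,k}|:\ i\in J_{c,k}\}\Big).
\]
They satisfy $\sum_iw_i\le1+L^2\le2L^2$.

\emph{Step 2: a bound for every gradient.}
Fix $g\in\cG$ and write $y_i=|v_ig_i|\le\sqrt n$. We claim that
\begin{equation}\label{eq:force}
\sum_{i\notin J}\min\Big\{y_i,\frac{y_i^2}{\theta w_i}\Big\}\le11L^2 .
\end{equation}
The indices with $y_i<1/d$ contribute at most $1$. Every other index outside $J$ lies in one of the $L$ sets $I_c=\{i\notin J:c\le y_i<2c\}$. Fix $c$. Any $k$ elements of $I_c$ form an admissible set, so maximality gives
\begin{equation}\label{eq:max}
|I_c\setminus J_{c,k}|<k\qquad\text{for every power of two $k$ with $ck>1$.}
\end{equation}
For $k>d$ we set $J_{c,k}=\emptyset$, and then \eqref{eq:max} is trivial.

For $i\in I_c$, let $k(i)$ be the largest $k$ with $i\in J_{c,k}$, if there is one. The indices with $k(i)=k$ lie outside $J_{c,2k}$, so there are fewer than $2k$ of them. If there is at least one, then $Q_{c,k}\le\theta$, because that index is not in $J$. Each of them has $w_i\ge1/(kB_{c,k})$. Together they contribute at most
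\[
2k\cdot\frac{4c^2\,kB_{c,k}}\theta=\frac{8Q_{c,k}}\theta\le8 .
\]
It remains to treat the indices of $I_c$ for which $k(i)$ is undefined. Let $k_0\ge1$ be the smallest power of two with $ck_0>1$. By \eqref{eq:max} there are fewer than $k_0$ such indices. If $k_0=1$ there are none. Otherwise $ck_0\le2$, and they contribute at most $2ck_0\le4$. The sum in \eqref{eq:force} is therefore at most $1+L(8L+4)\le11L^2$.

\emph{Step 3: the representation.}
For $i\notin J$ with $v_i\ne0$, choose $a$ with the sign of $v_i$ such that $|a|$ is the smallest power of two that is at least $\max\{1,|v_i|/w_i\}$. Then $a\in\cA$, since $|v_i|/w_i\le d\sqrt n\le2^{L-1}$. Put $\omega_{i,a}=v_i/a\le w_i$, and set all other entries to zero. This gives $M\omega=v_{J^c}$, $\bar M\omega=|v_{J^c}|$ and $\|\omega\|_1\le2L^2$.

Now take any $g\in\cG$. If $|a|=1$, then $\omega_{i,a}H_\theta(ag_i)\le w_i$. Otherwise $|a|<2|v_i|/w_i$, and
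\[
\omega_{i,a}H_\theta(ag_i)=y_i\min\Big\{1,\frac{|ag_i|}\theta\Big\}\le2\min\Big\{y_i,\frac{y_i^2}{\theta w_i}\Big\}.
\]
By \eqref{eq:force}, $\Phi_\theta(\omega)\le2L^2+22L^2=24L^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:half}]
The vector $v=M\rho$ satisfies $|v|\le\bar M\rho$, so it lies in $\cX$. Apply Lemma \ref{lem:dec} to $v$ and $\theta/2$. This gives $\omega$ and a set $J$ with $|J|\le2L^2m^2/\theta$, so $\rho$ has mass at most $L^2$ on $J\times\cA$.

Build $\rho'$ from the restriction of $\rho$ to $J\times\cA$ as follows. If $|a|\ge2$, replace the mass $\rho_{i,a}$ at $(i,a)$ by the mass $2\rho_{i,a}$ at $(i,a/2)$. If $|a|=1$, leave the mass in place. Then $M\rho'=v_J$, $\bar M\rho'=(\bar M\rho)_J$ and $\|\rho'\|_1\le2L^2$. For the moved mass we use the identity $2H_{\theta/2}(s/2)=H_\theta(s)$, and for the rest we use $H_{\theta/2}(g_i)\le1$. This gives $\Phi_{\theta/2}(\rho')\le\Phi_\theta(\rho)+L^2$. Since $\Phi_{\theta/2}$ is subadditive, $\nu=\omega+\rho'$ has all four properties.
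\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:clip}]
For every real $s$,
\[
|s|=\min\{|s|,\theta\}+(|s|-\theta)_+,\qquad(|s|-\theta)_+\le H_\theta(s),\qquad\min\{|s|,\theta\}^2\le\theta H_\theta(s).
\]
Let $g\in\cG$. The first two relations give
\[
\langle g,M(\omega-\nu)\rangle\le\sum_{i,a}|\omega_{i,a}-\nu_{i,a}|\,|ag_i|\le N_\theta(\omega-\nu)+\sum_{i,a}(\omega_{i,a}+\nu_{i,a})H_\theta(ag_i),
\]
and the last sum is at most $2\Gamma$. The Cauchy--Schwarz inequality and the third relation give
\[
\Big(\sum_{i,a}|\omega_{i,a}-\nu_{i,a}|\min\{|ag_i|,\theta\}\Big)^2\le D(\omega,\nu)\sum_{i,a}(\omega_{i,a}+\nu_{i,a})\,\theta H_\theta(ag_i)\le2\theta\Gamma D(\omega,\nu).
\]
Maximizing over $g$ proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix a $(k,B)$-system of height $c=\beta/k$, where $\beta=\beta(k,B)>0$. Let $I=\bigcup_bE_b$. For $b\in[B]$ and $z\in\{\pm1\}^{E_b}$ define
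\[
f_{b,z}(v)=c\sum_{i\in E_b}|v_i/x_i-z_i| .
\]
This is a loss, because $c/|x_i|\le|g_{b,i}|$ on $E_b$. Given $\mu\in[-1,1]^I$ and $\pi\in(0,1]$, let $P$ return the zero loss with probability $1-\pi$. Otherwise $P$ returns $f_{b,z}$, where $b$ is uniform and the $z_i$ are independent signs with means $\mu_i$.

Let $v$ be the output of a private algorithm, and let $y_i$ be $v_i/x_i$ truncated to $[-1,1]$. Then $|v_i/x_i-z_i|\ge1-y_iz_i$. The vector with entries $x_i\operatorname{sgn}\mu_i$ on $I$ and zeros elsewhere lies in $\cX$. Comparing with it gives
\begin{equation}\label{eq:excess}
F(v)-\min_\cX F\ge\frac{\pi c}B\sum_{i\in I}\big(|\mu_i|-\mu_iy_i\big).
\end{equation}

\emph{The statistical term.}
Take $\pi=1$ and $\Delta=\frac13\min\{1,\sqrt{B/n}\}$, and let the $\mu_i$ be independent and uniform on $\{\pm\Delta\}$. Two values of $\mu$ that differ only in coordinate $i$ give laws of the dataset whose Kullback--Leibler divergence is at most
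\[
\frac nB\,\Delta\log\frac{1+\Delta}{1-\Delta}\le\frac{3n\Delta^2}B\le\frac13 .
\]
By Pinsker's inequality their total variation distance is at most $1/2$. Hence $\E\mu_iy_i\le\Delta/2$, and \eqref{eq:excess} gives
\begin{equation}\label{eq:lb1}
\risk\ge\tfrac16\,\beta\min\{1,\sqrt{B/n}\}.
\end{equation}

\emph{The privacy term.}
Take $\pi=\frac1{12}\min\{1,B\sqrt k/(\eps n)\}$, and let the $\mu_i$ be independent and uniform on $[-1,1]$. Condition on which records are nonzero and on their blocks; this information is independent of $\mu$. For a nonzero record $j$, with block $b_j$ and signs $z_j$, put
\[
\varphi_j(y)=\sum_{i\in E_{b_j}}y_i(z_{j,i}-\mu_i),\qquad|\varphi_j(y)|\le2k .
\]
The function $\bar y_i(\mu)=\E[y_i\mid\mu]$ is a polynomial in $\mu$. Differentiating the likelihood gives
\[
(1-\mu_i^2)\,\frac{\partial\bar y_i}{\partial\mu_i}=\E\Big[y_i\sum_{j:\,i\in E_{b_j}}(z_{j,i}-\mu_i)\ \Big|\ \mu\Big].
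\]
Integrating by parts in $\mu_i$ and summing over $i$ yields the fingerprinting identity
\begin{equation}\label{eq:fp}
2\,\E\sum_{i\in I}\mu_iy_i=\sum_j\E\varphi_j(y).
\end{equation}
Let $y'$ be computed from the dataset in which $z_j$ is replaced by an independent copy. Given $\mu$, the vector $y'$ is independent of $z_j$. Thus $\E\varphi_j(y')=0$ and $\E\varphi_j(y')^2\le k$, so the positive and negative parts of $\varphi_j(y')$ have a common mean $\tau\le\sqrt k/2$. Privacy gives
\[
\E(\varphi_j(y))_+\le e^\eps\tau+2k\delta,\qquad\E(-\varphi_j(y))_+\ge e^{-\eps}\tau-2k\delta .
\]
Therefore $\E\varphi_j(y)\le\sqrt k\sinh\eps+4k\delta\le2\eps\sqrt k+4k/n$.

The expected number of nonzero records is $\pi n$. Removing the conditioning in \eqref{eq:fp}, we get
\[
2\,\E\sum_{i\in I}\mu_iy_i\le2\pi n\eps\sqrt k+4\pi k\le\frac{Bk}6+\frac k3\le\frac{Bk}2 .
\]
Since $\E\sum_{i\in I}|\mu_i|=Bk/2$, inequality \eqref{eq:excess} gives
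\begin{equation}\label{eq:lb2}
\risk\ge\frac{\pi ck}4=\tfrac1{48}\,\beta\min\{1,B\sqrt k/(\eps n)\}.
\end{equation}
By \eqref{eq:lb1} and \eqref{eq:lb2}, every term in the maximum defining $R(n,\eps n)$ is at most $54\,\risk$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We use two standard facts.
\begin{itemize}
\item \emph{Gaussian mechanism} \cite[Theorem A.1]{dr}. Suppose that a vector statistic changes by at most $\Delta$ in $\ell_2$ between neighbors. Adding independent $\mathcal N(0,\sigma^2)$ noise to its entries is $(\eps,\delta)$-private if $\sigma\ge\Delta\sqrt{2\Lambda}/\eps$.
\item \emph{Stability} \cite{be}. Suppose that replacing one sample changes the value of every loss at the output of an algorithm by at most $\gamma$. Then the expected population risk of the output exceeds its expected empirical risk by at most $\gamma$.
\end{itemize}
We work under Assumption \ref{ass:norm} with $m=m_0$, and must bound the excess risk by $500L^4$. Define $U_{T+1}$ by \eqref{eq:U} as well. Note that $T+1\le L$, $n'\ge n/(2L)$ and $\theta_{T+1}\le1$. Every $x_t$ lies in $\cX$, so $0\in U_t$. Every $\omega\in U_t$ has $\Phi_{\theta_t}(\omega)\le\Gamma$, and $x_t+M\omega\in\cX$ by solidity.

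\emph{Step 1: the surrogate losses.}
Fix $t\le T$ and $x_t$, and write $N=N_{\theta_t}$. Each $\tilde f$ is the infimal convolution of a convex function with $N$. It is therefore convex and $1$-Lipschitz with respect to $N$. Taking $\nu=\omega$ in its definition, and using the first part of Lemma \ref{lem:clip}, we get
\begin{equation}\label{eq:sur}
f(x_t+M\omega)-2\Gamma\le\tilde f(\omega)\le f(x_t+M\omega)\qquad(\omega\in U_t).
\end{equation}

\emph{Step 2: stability and privacy.}
The inequality $(1+r)\log(1+r)+(1-r)\log(1-r)\ge r^2$ for $|r|\le1$, applied to each entry, gives
\[
\psi(\omega)+\psi(\nu)-2\psi\Big(\frac{\omega+\nu}2\Big)\ge\frac12D(\omega,\nu).
\]
Let $W$ be the objective minimized in phase $t$. It is continuous and strictly convex, so $\omega_t$ is well defined. For $\nu\in U_t$,
\begin{equation}\label{eq:growth}
W(\nu)-W(\omega_t)\ge W(\nu)+W(\omega_t)-2W\Big(\frac{\nu+\omega_t}2\Big)\ge\frac12D(\nu,\omega_t).
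\end{equation}
Let $\omega_t'$ be the minimizer for a neighboring batch, and put $D=D(\omega_t,\omega_t')$. Add \eqref{eq:growth} for the two batches. Only the two differing losses remain, so Lemma \ref{lem:clip} gives
\[
D\le\frac2{n'}N(\omega_t-\omega_t')\le\frac2{n'}\sqrt{2\theta_t\Gamma D}.
\]
Consequently
\begin{equation}\label{eq:stab}
\big\|\sqrt{\omega_t}-\sqrt{\omega_t'}\big\|_2\le\sqrt D\le\frac{\sqrt{8\theta_t\Gamma}}{n'},\qquad N(\omega_t-\omega_t')\le\frac{4\theta_t\Gamma}{n'} .
\end{equation}
By the first bound and the choice of $\sigma_t$, releasing $\sqrt{\omega_t}+\sigma_t\xi_t$ is $(\eps,\delta)$-private for every fixed $x_t$. A given record belongs to at most one batch. Earlier phases do not depend on it, and later phases depend on it only through this release. The whole algorithm is therefore $(\eps,\delta)$-private.

\emph{Step 3: the error of one phase.}
Let $V_t=\min_{\omega\in U_t}F(x_t+M\omega)$. On $U_t$ we have $\psi\le4L^2\log(4L^2)$, and Jensen's inequality gives $\psi\ge-1-4L^2\log|\Omega|$. As $|\Omega|=2Ld$, the range of $\psi$ on $U_t$ is at most $1+4L^2\log(8L^3d)\le13L^3$.

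The batch $S_t$ is independent of $x_t$. Compare $\omega_t$ with the point that attains $V_t$, and apply the stability fact to the surrogate losses, using the second bound in \eqref{eq:stab}. Together with \eqref{eq:sur}, this gives
\begin{equation}\label{eq:phase}
\E\big[F(x_t+M\omega_t)\mid x_t\big]\le V_t+2\Gamma+13L^3+\frac{4\theta_t\Gamma}{n'} .
\end{equation}

\emph{Step 4: the solution stays feasible.}
Suppose that $\|\xi_t\|_\infty\le2\sqrt L$. Then $\sqrt{\omega_t}-2s_t\le\sqrt{\hat\omega_t}\le\sqrt{\omega_t}$. So the remainder $\rho=\omega_t-\hat\omega_t$ satisfies
\[
0\le\rho\le\omega_t,\qquad\rho\le4s_t\sqrt{\omega_t}.
\]
Let $|J|\le2L^2m_0^2/\theta_t$. By the Cauchy--Schwarz inequality and $\|\omega_t\|_1\le4L^2$,
\[
\sum_{i\in J}\sum_a\rho_{i,a}\le4s_t\sqrt{2L|J|\cdot4L^2}\le\frac{16\,s_tm_0L^{5/2}}{\sqrt{\theta_t}}=\frac{640\,m_0L^{9/2}\sqrt\Lambda}{\eps n'}\le L^2 .
\]
Also $\bar M\rho\le|x_t|+\bar M\omega_t$, so $\bar M\rho\in\cX$. Lemma \ref{lem:half} with $\theta=\theta_t$ now provides $\nu\ge0$ with $M\nu=M\rho$, $\bar M\nu\le\bar M\rho$, $\|\nu\|_1\le4L^2$ and
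\[
\Phi_{\theta_{t+1}}(\nu)\le\Phi_{\theta_t}(\omega_t)+25L^2\le25(t+1)L^2 .
\]
Moreover,
\[
|x_t+M\hat\omega_t|+\bar M\nu\le|x_t|+\bar M\hat\omega_t+\bar M\rho=|x_t|+\bar M\omega_t\in\cX .
\]
By solidity, $x_{t+1}=x_t+M\hat\omega_t$ and $\nu\in U_{t+1}$. Since $x_{t+1}+M\nu=x_t+M\omega_t$, we conclude that $V_{t+1}\le F(x_t+M\omega_t)$.

The condition on $\xi_t$ fails with probability at most $2|\Omega|e^{-2L}\le L/(n^2d)$, and $F$ varies by at most $2d\sqrt n$ on $\cX$. Hence
\begin{equation}\label{eq:next}
\E V_{t+1}\le\E F(x_t+M\omega_t)+2L .
\end{equation}

\emph{Step 5: the first and last phases.}
Apply Lemma \ref{lem:dec} with $\theta=\theta_1=n$ to a minimizer of $F$. The set $J$ is empty, so $V_1=\min_\cX F$. At the other end, $|s|\le H_\theta(s)+\theta$ and $\theta_{T+1}\le1$ give $\|M\nu\|\le\Gamma+4L^2$ for all $\nu\in U_{T+1}$. Thus $F(x_{T+1})\le V_{T+1}+\Gamma+4L^2$. Summing \eqref{eq:phase} and \eqref{eq:next} over $t$, and using $\sum_t\theta_t\le2n$, we obtain
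\begin{align*}
\E F(x_{T+1})-\min_\cX F&\le T(2\Gamma+13L^3+2L)+\frac{8n\Gamma}{n'}+\Gamma+4L^2\\
&\le64L^4+400L^4+29L^3\le500L^4 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Calculations for cases (1)--(7)]
In the power laws below, rounding $k$ and $B$ down to integers changes only constants.

\emph{Cases (1)--(3).}
Case (1) is Lemma \ref{lem:bounds}(a). In case (2), $a_j=j^{-1/p}$ and $b_k=k^{-1/q}$. The function $k^\kappa B^{-1/p}\min\{1,B\sqrt k/m\}$ is nondecreasing in $B$ up to $m/\sqrt k$ and nonincreasing afterwards. For $k\ge m^2$ the best choice is $B=1$, with value $k^\kappa$. For $k\le m^2$ the best choice is $B=\min\{m/\sqrt k,d/k\}$, with value
\[
m^{-1/p}k^{1-1/(2p)-1/q}\quad\text{if }k\le(d/m)^2,\qquad\frac{d^{1-1/p}k^{1/2-1/q}}m\quad\text{if }k\ge(d/m)^2 .
\]
Maximizing these powers of $k$ over $[1,d]$ gives the four regimes. In case (3), $\beta=B^{-1/p}$, so one takes $k=\lfloor d/B\rfloor$ and maximizes over $B$.

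\emph{Case (4).}
Here $\beta=B^{-1/2}\min\{1,\sqrt{s/k}\}$, which gives $\Rs$ directly. The three upper bounds on $\Rp$ follow by bounding $\min\{1,r\}$ by $1$, by $r$ and by $\sqrt r$, where $r=B\sqrt k/m$. Their minimum is attained, up to a constant, at $k=s$ and $B=\max\{1,\min\{d/s,m/\sqrt s\}\}$.

\emph{Case (5).}
Let $\|x\|\le1$ and let $E_1,\dots,E_B$ be disjoint. If $u<\infty$, the reverse Minkowski inequality for the exponents $p/u,r/u\le1$ gives $\sum_b\|x_{E_b}\|^u\le1$. So the average of $\|x_{E_b}\|$ is at most $B^{-1/u}$, which is also trivially true for $u=\infty$. Next, $\|y\|\le\|y\|_v\le d_0^{1/v-1/u}\|y\|$ for all $y$, so the same average is at most $d_0^{1/v-1/u}B^{-1/v}$. Lemma \ref{lem:bounds}(b) now gives $\beta(k,B)\le\eta(B)$. The upper bound follows from $B\sqrt k\le\sqrt{Bd}$.

For the lower bound, view $[d]$ as a $d_1\times d_2$ array and take $B_1B_2$ disjoint rectangles of shape $\lfloor d_1/B_1\rfloor\times\lfloor d_2/B_2\rfloor$. Let $x$ be constant with norm $1$, and let each $g_b$ be constant on its rectangle with dual norm $1$. This gives $k\ge d/(4B_1B_2)$ and $\beta(k,B_1B_2)\ge B_1^{-1/p}B_2^{-1/r}/4$. If $p\ge r$, choose $B_1=\min\{B,d_1\}$ and $B_2=\lfloor B/B_1\rfloor$. Otherwise exchange the roles of the two factors.

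\emph{Case (6).}
By \cite[Lemmas 3 and 5]{zhang}, $\cG$ consists of the sums $g'+g''$ with $\|g'\|_\infty\le1$ and $\max_j\|g''_{(j)}\|_{\alpha^*}\le\lambda$. Hence $b_k\le1+\lambda(d_1/k)^{1/\alpha^*}$, while $a_j\le1/j$. We have three bounds:
\[
\beta\le\frac1B+B^{-1/\alpha}\Big(\frac{d_1\lambda^{\alpha^*}}{kB}\Big)^{1/\alpha^*},\qquad
\beta\le\frac{1+\lambda}B,\qquad
\beta\le\frac1B+B^{-1/\alpha}\min\Big\{1,\frac{d_2}B\Big\}^{1/\alpha^*}.
\]
The first is Lemma \ref{lem:bounds}(a). The other two follow from Lemma \ref{lem:bounds}(b), using respectively $\|y\|\le(1+\lambda)\|y\|_1$ and the averages from case (5) with $(p,r)=(1,\alpha)$.

Put $r_1=\max\{1,B/h\}$, $r_2=\max\{1,kB/(d_1h)\}$ and $B'=B/r_1\in[1,h]$. Since $kB\le d_1d_2$ and $\alpha\ge2$, the three bounds give
\[
\beta\lesssim\frac1B+B^{-1/\alpha}\max\{r_1,r_2\}^{-1/\alpha^*}\le\frac1B+\frac{(B')^{-1/\alpha}}{\sqrt{r_1r_2}} .
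\]
Also $\sqrt{B/n}\le\sqrt{r_1r_2}\sqrt{B'/n}$ and $B\sqrt k\le\sqrt{r_1r_2}\sqrt{B'd_1h}$. Therefore
\begin{align*}
\Rs&\lesssim\max_{1\le B\le h}B^{-1/\alpha}\min\{1,\sqrt{B/n}\},\\
\Rp&\lesssim\min\{1,\sqrt d/m\}+\max_{1\le B\le h}B^{-1/\alpha}\min\{1,\sqrt{Bd_1h}/m\}.
\end{align*}
These bounds are tight. The term $\min\{1,\sqrt d/m\}$ comes from $\beta(d,1)=1$. For the others, put $h'=\lfloor h\rfloor$ and let $x$ equal $1/(2\lambda d_1(h')^{1/\alpha})$ on $h'$ coordinates of each group, so that $\|x\|\le1$. For $B\le h'$, let each block take $k'=\lfloor h'/B\rfloor$ of these coordinates from every group, and let $g_b$ equal $\lambda(k')^{-1/\alpha^*}$ on its block. This gives $\beta(d_1k',B)\ge B^{-1/\alpha}/4$. Maximizing over $B$ yields the stated expressions.

\emph{Case (7).}
One may take $g_b=(\gamma_1,\dots,\gamma_d)$ for every $b$. With $j=kB$, the largest height is then $(\sum_{i\le j}\gamma_i^{-2})^{-1/2}$. For fixed $j$, the corresponding term of \eqref{eq:R} is largest at $B=1$.
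\end{proof}

\end{document}
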